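\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Cup}{}
\renewcommand{\Cup}{C_{\mathrm{up}}}
\newcommand{\Cdown}{C_{\mathrm{down}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Cost of Broadcasting Where to Explore:\\
Tight Communication Bounds for Distributed Mat\'ern Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

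\begin{document}
\maketitle

\begin{abstract}
We study kernel bandits in which $N$ agents make $T$ queries each and are
coordinated by the broadcasts of a server. The DUETS algorithm of Pavlovic, Salgia
and Zhao spends $\tilde O(\gamma_{NT})$ communication to reach the centralized
regret, where $\gamma_{NT}$ is the maximal information gain. We determine how far
this cost can be reduced. For every Mat\'ern kernel in dimension $d\ge2$, we find the
minimax regret, up to logarithmic factors, as a function of $N$, $T$, the
communication budget, and the number of components allowed in a level set of the
reward function. Over the full RKHS ball with smoothness $\nu$, the cost of the
centralized regret is polylogarithmic when $N\le\gamma_{NT}$. It jumps to
$\gamma_{NT}^{2\nu/(2\nu+d)}$ once $N$ is polynomially larger. A polynomial cost
persists under the level-set assumption of DUETS, and no power of $\gamma_{NT}$
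below the first suffices for all kernels. The lower bound allows unlimited uplink
communication and shared randomness. It is matched by a deterministic algorithm with
polylogarithmic uplink cost.
\end{abstract}

\section{Introduction}

\subsection{Broadcast in Distributed Kernel Bandits}

Suppose that $N$ agents wish to maximize an unknown function $f:\cX\to\R$ from the
reproducing kernel Hilbert space (RKHS) of a known kernel. In each of $T$ rounds,
agent $u$ queries a point $x_t^{(u)}$ and observes a noisy value of $f$. The agents
report to a server, and the server answers by broadcast. Performance is measured by
the regret
\begin{equation}
R=\sum_{u=1}^N\sum_{t=1}^T\Big(\max_{\cX}f-f(x_t^{(u)})\Big).
\end{equation}
With free communication and $N\le T$, the best possible order is
$\sqrt{NT\gamma_{NT}}$, up to logarithmic factors.

\citet{PSZ} proposed the DUETS algorithm. Under a regularity assumption on the level
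sets of $f$, they gave a regret bound of this order at a communication cost of
$\tilde O(\gamma_{NT})$. In each epoch of DUETS, the server broadcasts a sparse
Gaussian process model, from which the agents compute the region to be explored next.
For a Mat\'ern kernel the length of this message is polynomial in $NT$.

It is not evident that so long a message is needed. A nearly optimal point can be
written down in $O(\log NT)$ bits, and the agents can divide the domain among
themselves in advance. We ask how much the server has to say, whatever algorithm is
used.

\subsection{Main Results}

We answer this question for Mat\'ern kernels of any smoothness $\nu>0$ on $[0,1]^d$,
$d\ge2$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give matching lower and upper
bounds on the regret for every communication budget. Write
$\gamma=(NT)^{d/(2\nu+d)}$ for the order of $\gamma_{NT}$. The budget at which the
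regret reaches the centralized order is as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & $N\le\gamma$ & $N\ge\gamma\,(NT)^{\Omega(1)}$\\
\midrule
Cost of DUETS (regular level sets) & $\gamma$ & $\gamma$\\[2pt]
Optimal cost, regular level sets & polylog &
$\min\Big\{\gamma^{\frac{2\nu(d-1)}{d(2\nu+d+1)}},\,(N/\gamma)^{\frac{d-1}{2}}\Big\}$\\[6pt]
Optimal cost, full RKHS ball & polylog & $\gamma^{\frac{2\nu}{2\nu+d}}$\\
\bottomrule
\end{tabular}
\end{center}

Thus the cost of DUETS can be reduced by a polynomial factor for each of these
kernels, even without its level-set assumption. On the other hand, the exponents of
$\gamma$ approach $1$ for large $d$ and $\nu\gg d$. So \emph{no bound
$\gamma_{NT}^{\theta}$ with $\theta<1$ holds for all kernels}, even under that
assumption. The last two rows of the table are the ends of one formula, which is
tight for every number of level-set components.

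The lower bound comes from the cost of saying \emph{where to explore}. A large network
can detect differences in reward far below $T^{-1/2}$, but a single agent cannot.
Every region that is still competitive must be searched, since it may hide a narrow
peak. Searching the slightly worse regions as well is too expensive. Only the
broadcast can tell the agents which regions are which.

The upper bound is attained by an algorithm that we call TRACE (Teams with Run-length
Approximated Contours for Elimination). Its server keeps the active region to itself
and broadcasts a superset with a short description. Each agent then prunes its own
part of that superset as far as its own data allow.

\subsection{Related Work}

For distributed kernel bandits, \citet{Li22} obtained a communication cost polynomial
in $\gamma_{NT}$ in a contextual model, and \citet{PSZ} obtained a linear one for a
fixed domain. To our knowledge, no communication lower bound that grows with
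$\gamma_{NT}$ was known for the latter problem. The centralized benchmark is well
understood \citep{SBC,MS26}, as are the information gain \citep{JAT} and the number
of batches required \citep{MCS}.

Communication lower bounds are known for parametric bandits. \citet{Wang} show that
$\Omega(N)$ total communication is needed with finitely many arms, and \citet{Amani}
prove a bound of $\Omega(dN)$ bits for linear bandits with random contexts.
\citet{Lau} study one-bit feedback. The closest result is the downlink bound of
\citet{SZ} for linear bandits. It rests on the information needed to specify a good
action, which in our problem is only logarithmic.

Several of our tools are borrowed. Hidden peaks are the standard source of lower
bounds for kernel bandits \citep{SBC,CS21}. A union bound over short transcripts is a
familiar device in adaptive data analysis \citep{Dwork}. Dividing arms among agents
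goes back to \citet{Hillel} and \citet{Wang}, and our treatment of small networks is
an adaptation of that idea. Federated elimination of cells appears in \citet{Li24}.
We also use local polynomial models \citep{Liu} and barycentric spanners \citep{AK}.

\section{Problem Formulation}\label{sec:model}

Let $\cX=[0,1]^d$ with $d\ge2$, and let $k$ be a Mat\'ern kernel of smoothness
$\nu>0$ with $k(x,x)=1$. A query at $x$ returns $f(x)$ plus independent standard
normal noise. Our upper bound uses only that the noise is sub-Gaussian.

\begin{assumption}\label{as:norm}
The RKHS norm of $f$ is at most $B$. In particular, $|f|\le B$.
\end{assumption}

\begin{assumption}\label{as:level}
Every level set $\{x\in\cX:f(x)\ge\eta\}$ is a disjoint union of at most $M$ sets.
Each of them is the image of $\cX$ under a map $\Phi$ that satisfies
$\lambda|x-x'|\le|\Phi(x)-\Phi(x')|\le\kappa\lambda|x-x'|$ for some scale
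$\lambda>0$.
\end{assumption}

The second condition is Assumption~2.4 of \citet{PSZ}, with $M$ in place of their
$M_f$ and with $\kappa$ bounding the product of the two Lipschitz constants. We fix
$\kappa\ge\kappa_0(d)$, where $\kappa_0(d)$ is the constant arising in
Appendix~\ref{app:islands}. For an integer $M\ge1$, let $\cF_M$ be the class of
functions satisfying both assumptions. Let $\cF_\infty$ be the full ball defined by
Assumption~\ref{as:norm}.

After each round, every agent may send a binary string to the server. The server then
broadcasts one binary string, possibly empty, to all agents. An agent acts on its
identity, its own observations, the broadcasts and random coins. The coins may be
private, shared with the server, or public.

The uplink cost $\Cup$ is the average number of bits sent by an agent. The downlink
cost $\Cdown$ is the number of bits that each agent receives, that is, the total
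length of the broadcasts. The communication cost is their sum. This is the accounting
used in the analysis of DUETS, except that we count bits, since an exact real number
can encode any message. The two measures agree up to logarithmic factors when numbers
have polylogarithmic precision.

Throughout, we write
\[
n=NT,\qquad L=\log(3n),\qquad \gamma=n^{\frac d{2\nu+d}},\qquad
\Delta=n^{-\frac{\nu}{2\nu+d}}=\sqrt{\gamma/n}.
\]
The maximal information gain satisfies $\gamma_n=\Theta(\gamma)$ \citep{JAT}.
Constants $c,C,C_0,\dots$ are positive and may depend on $d,k,B,\kappa$, but never on
$N$, $T$, $M$ or the budget. Unnumbered constants may change from line to line.

\subsection{The Mat\'ern RKHS}

Put $s=\nu+d/2>1$. The RKHS consists of the restrictions to $\cX$ of functions in the
Sobolev space $H^s(\R^d)$, and its norm is equivalent to the least norm of an
extension \citep[Chapter~10]{Wendland}. We use two standard consequences.

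For a dyadic $h\in\{1,\frac12,\frac14,\dots\}$, partition $\cX$ into $h^{-d}$
half-open cubes of side $h$, called $h$-cubes. Below, a \emph{polynomial} has degree
at most $\lfloor s\rfloor$, and $P$ is the dimension of the space of polynomials. Let
$e_Q$ be the error of the best uniform approximation of $f$ on $Q$ by a polynomial.
Under Assumption~\ref{as:norm},
\begin{equation}\label{eq:approx}
\sum_{h\text{-cubes }Q}e_Q^2\le C_{\mathrm a}^2\,h^{2\nu}.
\end{equation}
Indeed, $e_Q\le Ch^{s-d/2}|f|_{H^s(Q)}$ by Sobolev embedding and the Bramble--Hilbert
lemma \citep{BS,DS}, and the squared seminorms add up to at most $|f|^2_{H^s(\cX)}$.

Second, let $\theta>0$ and $h\le1$. Let $\varphi$ be a smooth function that vanishes
outside a set of volume $V$ and has $|\partial^\alpha\varphi|\le ah^{-|\alpha|}$ for
$|\alpha|\le\lceil\theta\rceil$. Then
\begin{equation}\label{eq:norm}
\|\varphi\|_{H^\theta(\R^d)}\le C_\theta\,a\sqrt V\,h^{-\theta}.
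\end{equation}
This is immediate at orders $0$ and $\lceil\theta\rceil$. H\"older's inequality on the
Fourier side gives the orders in between.

\subsection{Resolution of Level Sets}

Call an $h$-cube \emph{mixed} for a set $\cL\subseteq\cX$ if its closure meets both
$\cL$ and $\cX\setminus\cL$. For $b\ge1$, define
\begin{equation}\label{eq:rate}
\begin{gathered}
h_b=\min\Big\{b^{-1/d},\,\big(M^{1/d}/b\big)^{1/(d-1)}\Big\},\qquad
\rho(b)=b\,h_b^d\,\min\Big\{\frac{h_b^\nu}{\sqrt b},\,\frac1{\sqrt T}\Big\},\\
r(b)=\frac1T+\Delta+\Big(\frac{\rho(b)}n\Big)^{\frac{\nu}{3\nu+d}}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:mixed}
If $f\in\cF_M$ and $h\ge h_b$, then every level set of $f$ has at most
$C_{\mathrm m}b$ mixed $h$-cubes.
\end{lemma}

So about $b$ bits describe a level set at resolution $h_b$, leaving a layer of volume
$bh_b^d$ in doubt. Within this layer, local polynomials determine $f$ to average
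accuracy $h_b^\nu/\sqrt b$, while a single agent can reach accuracy $T^{-1/2}$. The
quantity $\rho(b)$ is the volume of the layer times the better of these accuracies.
We will show that $r(b)$ is the minimax regret per query.

\section{The TRACE Algorithm}\label{sec:alg}

TRACE takes an integer budget $b\ge1$. It queries only points of a regular grid $\cU$
with $\log|\cU|\le CL$ and $\max_\cU f\ge\max_\cX f-1/n$. Such a grid exists because
the functions in the ball are uniformly H\"older continuous. All ties are broken by a
fixed rule.

\paragraph{Epochs and cells.}
Let $\eps$ be the power of two in $[C_*Lr(b),\,2C_*Lr(b))$, where $C_*$ is a large
constant. If $\eps>1/2$, the agents query arbitrary points and do not communicate.
Otherwise write $\eps=2^{-J}$. Epoch $j=1,\dots,J$ has accuracy $\eps_j=2^{-j}$ and
length $t_j=\lfloor T\eps/(2\eps_j)\rfloor$. These lengths add up to at most $T$.

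Let $\ell_j\le1$ be the largest dyadic number with $C_{\mathrm a}\ell_j^\nu\le\eps_j$.
The $\ell_j$-cubes are the \emph{cells} of epoch $j$. There are
$K_j\le C\eps_j^{-d/\nu}$ of them, and $e_Q\le\eps_j$ on each by \eqref{eq:approx}.
We have $T\eps\ge C_*$ and $n\eps^{2+d/\nu}\ge C_*L$. Hence we can fix $C_*$ so that,
for all $j$,
\begin{equation}\label{eq:budget}
t_j\ge\max\Big\{4P,\frac{T\eps}{4\eps_j}\Big\},\qquad
\frac{K_JL}{t_j\eps_j^2}\le\frac{4K_JL}{T\eps^2}\le\frac N{10P}.
\end{equation}
In epoch $j$ all agents know an \emph{incumbent} $\hat x_j\in\cU$, with $\hat x_1$
arbitrary. An agent with nothing else to do queries the incumbent. After epoch $J$,
all agents query $\hat x_{J+1}$.

\paragraph{Local search.}
Let $D\subseteq\cU$ be nonempty. There is a set of at most $P$ points $z\in D$, called
a \emph{spanner}, and there are weights $\lambda_z(x)\in[-1,1]$, such that
$p(x)=\sum_z\lambda_z(x)p(z)$ for all $x\in D$ and all polynomials $p$. To find it,
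choose among the monomial vectors of the points of $D$ a basis of their span with the
largest absolute determinant, and apply Cramer's rule \citep{AK}. An agent searches a
set by Algorithm~\ref{alg:local}, which requires $t_j\ge2Pq$.

\begin{algorithm}[ht]
\caption{\textsc{Local}$(D,q)$: one agent in epoch $j$}\label{alg:local}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $D\subseteq\cU$ such that $D_1:=D\cup\{\hat x_j\}$ meets at
most $q$ cells
\FOR{$i=1,\dots,I$, where $I=\lfloor\log_2(t_j/(Pq))\rfloor$}
\STATE For each cell $Q$ meeting $D_i$, query each point $z$ of a spanner of
$D_i\cap Q$ exactly $2^{i-1}$ times
\STATE Let $\bar y_z$ be the sample mean, clipped to $[-C_0L,C_0L]$ and rounded to a
multiple of $1/n$
\STATE Set $\hat f_i(x)=\sum_z\lambda_z(x)\bar y_z$ for $x\in D_i$, using the spanner
in the cell of $x$
\STATE Set $D_{i+1}=\{x\in D_i:\hat f_i(x)\ge\max_{D_i}\hat f_i-3\beta_i\}$, where
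$\beta_i=C_0(\eps_j+\sqrt{L2^{-i}})$
\ENDFOR
\STATE Query $\hat x_j$ for the rest of the epoch
\end{algorithmic}
\end{algorithm}

\paragraph{Small networks ($N<2K_J$).}
In each epoch the cells are divided evenly among the agents. Each agent runs
\textsc{Local} on the grid points of its cells, with
$q=\lceil K_J/N\rceil+1\le5K_J/N$. By \eqref{eq:budget},
\begin{equation}\label{eq:small}
qL/t_j\le\eps_j^2/(2P),
\end{equation}
and in particular $t_j\ge2Pq$. Each agent uploads a maximizer of $\hat f_I$ on $D_I$
and the maximum, rounded to a multiple of $1/n$. The server broadcasts the point with
the largest reported value as $\hat x_{j+1}$.

\paragraph{Large networks ($N\ge2K_J$).}
In epoch $j$, each cell has a predetermined \emph{team} of
$m_j=\lceil L/(t_j\eps_j^2)\rceil$ agents. By \eqref{eq:budget}, $K_jm_j\le N$, so
the teams can be disjoint. The server maintains an active set $\cX_j$, starting from
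$\cX_1=\cU$. It broadcasts a superset of $\cX_j$ of the following form.

For each dyadic $h$, fix a snake ordering of the $h$-cubes, in which consecutive cubes
share a face. To form an \emph{outline}, choose a dyadic $h\ge\ell_j$ and cut this
ordering into at most $2C_{\mathrm m}b+1$ runs of consecutive cubes. For each run,
choose a polynomial $p$ and keep the grid points of the run at which $p\ge0$. Note
that $\cU$ is an outline.

The sets $\{p\ge0\}$ form a class of VC dimension at most $P$. By Sauer's lemma, they
cut out at most $(|\cU|+1)^P$ subsets of $\cU$. Also $K_j\le n$ by
\eqref{eq:budget}. An outline can therefore be encoded in $CbL$ bits.

For $\cA\subseteq\cU$ and a function $\varphi\ge0$ on $\cU$, define
\[
\cost_j(\cA,\varphi)=\frac1{K_j}\sum_{\text{cells }Q}
\min\Big\{\max_{\cA\cap Q}\varphi,\ \sqrt{L/t_j}\Big\},
\]
where a maximum over the empty set is $0$. The server estimates the suboptimality of
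each point from the epoch in which it was eliminated. It then picks the outline of
least estimated cost, as described in Algorithm~\ref{alg:server}. No message is needed
before epoch $1$, since $\cA_1=\cU$.

\begin{algorithm}[ht]
\caption{TRACE: epoch $j$ in a large network}\label{alg:server}
\begin{algorithmic}[1]
\STATE The server sets $\hat g_j(x)=\eps_i$, where $i\le j$ is the largest index with
$x\in\cX_i$
\STATE It broadcasts an outline $\cA_j$ minimizing $\cost_j(\cdot,\hat g_j)$ among
those containing $\cX_j$
\STATE For each cell $Q$ meeting $\cA_j$, every member of its team runs
\textsc{Local}$(\cA_j\cap Q,2)$ and uploads all its values $\bar y_z$
\STATE From these values the server reconstructs each member's $D_I$ and $\hat f_I$
\STATE Let $V_j$ be the set of $x\in\cX_j$ that lie in $D_I$ for all members of the
team of $x$'s cell, and let $\bar f_j(x)$ be the average of $\hat f_I(x)$ over that
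team
\STATE Set $\cX_{j+1}=\{x\in V_j:\bar f_j(x)\ge\max_{V_j}\bar f_j-3C_1\eps_j\}$, or
$\cX_{j+1}=\cX_j$ if $V_j=\emptyset$
\STATE The server broadcasts a point $\hat x_{j+1}\in\cX_{j+1}$
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}

The next two theorems determine the trade-off between regret and communication. They
hold for all integers $N,T,b\ge1$ and all $M\in\{1,2,\dots,\infty\}$.

\begin{theorem}\label{thm:lower}
Every policy that always satisfies $\Cdown\le b$, whatever its uplink cost, has
\[
\sup_{f\in\cF_M}\E[R]\ \ge\ c\,L^{-C}\,n\,r(b).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
TRACE always satisfies $\Cdown\le CbL^2$ and $\Cup\le CL^3$. For every $f\in\cF_M$,
\[
R\ \le\ CL^2\,n\,r(b)
\]
with probability at least $1-1/n$, and hence also in expectation.
\end{theorem}

Theorem~\ref{thm:lower} extends to policies whose regret and communication bounds hold
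jointly with probability $1-1/n$. Silence the server when it is about to exceed its
budget. The expected regret of the resulting policy exceeds the regret bound by at
most $2B$.

To find the cost of the centralized regret, set $b^*=1$ if $N\le\gamma$, and otherwise
\[
b^*=\min\Big\{\gamma^{\frac{2\nu}{2\nu+d}},\ \
\big(M^{\nu+d}\gamma^{\nu(d-1)}\big)^{\frac2{d(2\nu+d+1)}},\ \
M\,(N/\gamma)^{\frac{d-1}2}\Big\}.
\]

\begin{corollary}\label{cor}
On $\cF_M$, regret $\tilde O(N+\sqrt{n\gamma})$ is attainable with communication cost
$\tilde O(b^*)$. Conversely, for each $\zeta>0$ there are $\zeta',c'>0$ such that, if
$N\ge n^\zeta\gamma$ and $1\le b\le n^{-\zeta}b^*$, then every policy with
$\Cdown\le b$ has worst-case expected regret at least $c'n^{\zeta'}\sqrt{n\gamma}$.
\end{corollary}

\begin{proof}
Expanding \eqref{eq:rate} gives
\begin{equation}\label{eq:four}
\rho(b)=\min\Big\{T^{-\frac12},\ \ b^{-\frac{2\nu+d}{2d}},\ \
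M^{\frac{\nu+d}{d(d-1)}}b^{-\frac{2\nu+d+1}{2(d-1)}},\ \
(M/b)^{\frac1{d-1}}T^{-\frac12}\Big\}.
\end{equation}
The first term equals $\Delta\sqrt{N/\gamma}$. The others are negative powers of $b$,
and they equal $\Delta=\gamma^{-\nu/d}$ at the three values in the definition of $b^*$.
The last term of $r(b)$ equals $\Delta\,(\rho(b)/\Delta)^{\nu/(3\nu+d)}$. Both claims
now follow from the theorems.
\end{proof}

The additive term $N$ is the regret of the first round and is negligible for $N\le T$.
As an example, take $N=T$, $d=2$ and $\nu=5/2$. The cost of DUETS is
$\tilde O(n^{2/7})$, whereas $b^*=n^{10/49}$ on the full ball and $b^*=n^{5/56}$ for
$M=1$.

In the other direction, take $N=T$, $M=1$, $d\ge3$ and $\nu\ge3d/2$. Then
$N\ge\gamma^2$, so $b^*=\gamma^{2\nu(d-1)/(d(2\nu+d+1))}$. This exponent exceeds any
given $\theta<1$ when $d$ and then $\nu$ are large. Hence the exponent of $\gamma_{NT}$
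in the communication bound of \citet{PSZ} cannot be lowered for all kernels at once.

These results concern a broadcast downlink. The lower bound does not apply to a server
that can send different messages to different agents. We have not tried to optimize
logarithmic factors or computation.

We now derive the theorems from five lemmas. All lemmas are proved in
Appendix~\ref{app}.

\subsection{The Lower Bound}

The first lemma does not involve the kernel. It says that a policy with a short
broadcast either misses a narrow peak or searches many inferior regions.

\begin{lemma}\label{lem:blind}
Let $E_1,\dots,E_H\subseteq\cX$ be disjoint sets, called cores, and let
$a,\eps,\tau>0$. Suppose that for every $S\subseteq\{1,\dots,H\}$ a class $\cF$
contains
\begin{itemize}
\item[(a)] a function $f_S\ge0$ with maximum $a$, equal to $a$ on $E_i$ for $i\in S$
and to $0$ on $E_i$ for $i\notin S$;
\item[(b)] for each $i\in S$, functions $f_S+\chi_{i,1},\dots,f_S+\chi_{i,G}$, where
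the $\chi_{i,l}\ge0$ have maximum $\eps$ and are nonzero on disjoint subsets of $E_i$.
\end{itemize}
Suppose also that
\begin{equation}\label{eq:cond}
8LTa^2\le1,\qquad \tau\le\min\Big\{\frac n2,\frac G{400\eps^2}\Big\},\qquad
bL\le10^{-5}H\min\Big\{1,\frac\tau T\Big\}.
\end{equation}
Then every policy with $\Cdown\le b$ has
$\sup_{f\in\cF}\E[R]\ge\min\{n\eps/80,\ aH\tau/4000\}$.
\end{lemma}

Fix a smooth, radial, radially nonincreasing $\psi:\R^d\to[0,1]$ with $\psi(y)=1$ for
$|y|\le1/2$ and $\psi(y)=0$ for $|y|\ge1$. A \emph{peak} of height $\eps$ is a function
$\eps\psi((x-z)/\sigma)$ supported in $\cX$, with radius $\sigma=(\eps/c_1)^{1/\nu}$.
By \eqref{eq:norm}, we can fix $c_1$ so that all peaks have RKHS norm at most $B/2$.
The nonempty level sets of a peak are $\cX$ and closed balls, so peaks belong to
$\cF_1$.

The second lemma constructs the functions $f_S$ as at most $M$ flat islands whose
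coastlines encode $S$.

\begin{lemma}\label{lem:islands}
For every real $b'\ge1$ there are $h\in[ch_{b'},h_{b'}]$ and $H\ge cb'$ disjoint balls
$E_i\subseteq\cX$ of radius $h/4$ with the following property. For every
$0<a\le c_2h^\nu/\sqrt{b'}$, there are functions $f_S\in\cF_M$ as in
Lemma~\ref{lem:blind}(a), and $f_S+\chi\in\cF_M$ for each peak $\chi$ supported in a
core $E_i$ with $i\in S$. We may take $c_2\le c_14^{-\nu}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We treat the three terms of $r(b)$ in turn.

\emph{First term.} Take two peaks of constant height with disjoint supports. The
queries of the first round do not depend on $f$, so one of the two peaks causes
expected regret at least $cN$.

\emph{Second term.} For $\eps=c\Delta$ with $c$ small, $\cX$ holds
$G\ge\max\{4,4n\eps^2\}$ peaks of height $\eps$ with disjoint supports. Under $f=0$,
some support receives at most $n/G$ queries in expectation. It therefore receives more
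than $n/2$ queries with probability at most $1/2$. The Kullback--Leibler divergence
from the law of the run under $f=0$ to its law under this peak is at most
$n\eps^2/(2G)\le1/8$. By Pinsker's inequality, the same event has probability at most
$3/4$ under the peak. The expected regret is then at least $n\eps/8$.

\emph{Third term.} Apply Lemma~\ref{lem:islands} with $b'=C'bL$, where $C'\ge1$ is
chosen last. Set
\[
a=\min\Big\{\frac{c_2h^\nu}{\sqrt{b'}},\frac1{\sqrt{8LT}}\Big\},\qquad
\rho'=a\,b'h^d,\qquad \eps=(\rho'/n)^{\frac\nu{3\nu+d}}.
\]
Then $\rho'\le a$, because $h\le h_{b'}\le b'^{-1/d}$. Also
$\rho'\ge c\rho(b')/\sqrt L\ge c(C'L)^{-C}\rho(b)$ by \eqref{eq:four}. So it suffices
to prove a lower bound of $cn\eps$.

Note that $\eps^{3+d/\nu}=\rho'\Delta^{2+d/\nu}$. If $\rho'\le\Delta$, then
$\eps\le\Delta$ and the second term suffices. Otherwise $\Delta<\eps<\rho'\le a$. A
peak of height $\eps$ then has radius at most $h/4$, so each core holds
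$G\ge ch^d\eps^{-d/\nu}$ peaks that are nonzero on disjoint sets. Put
\[
\tau=c_3h^d\eps^{-2-d/\nu},
\]
with $c_3\le1/2$ small enough that $\tau\le G/(400\eps^2)$. Since $\eps>\Delta$, we
have $\tau\le n/2$. Since $\eps\le c_2h^\nu$ and $\eps\le T^{-1/2}$, we have
$\tau\ge cT$. Finally, $H\ge cC'bL$. None of these constants depends on $C'$, so
\eqref{eq:cond} holds for a large enough $C'$. Lemma~\ref{lem:blind} now applies, and
$aH\tau\ge c\rho'\eps^{-2-d/\nu}=cn\eps$.
\end{proof}

\subsection{The Upper Bound}

Let $g(x)=\max_\cU f-f(x)$ be the \emph{gap} of $x$. The regret is at most $1$ plus the
sum of the gaps of all queries.

\begin{lemma}\label{lem:local}
For suitable $C_0,C_1\ge1$, there is an event $\mathcal E$ of probability at least
$1-1/n$ on which every call of \textsc{Local}$(D,q)$, in every epoch $j$, satisfies the
following.
\begin{itemize}
\item[(i)] $D_I$ contains all $x\in D$ with $g(x)\le\eps_j$.
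\item[(ii)] $|\hat f_I-f|\le C(\eps_j+\sqrt{qL/t_j})$ on $D_I$.
\item[(iii)] The gaps of its queries add up to at most
$Ct_j\big(g(\hat x_j)+\eps_j+\min\{\max_Dg,\sqrt{qL/t_j}\}\big)$.
\end{itemize}
In a large network, $\mathcal E$ also implies $|\bar f_j-f|\le C_1\eps_j$ on $V_j$ for
all $j$.
\end{lemma}

\begin{lemma}\label{lem:active}
Put $\eps_0=1$. On $\mathcal E$, we have $g(\hat x_j)\le C_2\eps_{j-1}$ for
$1\le j\le J+1$. In a large network, moreover,
\begin{equation}\label{eq:sandwich}
\{x\in\cU:g(x)\le\eps_{j-1}\}\ \subseteq\ \cX_j\ \subseteq\
\{x\in\cU:g(x)\le C_2\eps_{j-1}\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:outline}
In a large network, on $\mathcal E$, we have
$\cost_j(\cA_j,g)\le C\big(\eps_j+\rho(b)\sqrt{LT/t_j}\big)$ for all $j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\eps>1/2$, the bound $R\le2Bn$ suffices. Otherwise there are $J\le\log_2T$ epochs.
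In each of them, the server broadcasts one grid point and at most one outline, and an
agent uploads at most $CL$ numbers of $CL$ bits each. This proves the communication
bounds.

We claim that on $\mathcal E$ the gaps in each epoch add up to at most $Cn\eps$. Note
that $Nt_j\eps_j\le n\eps$. In a small network the claim follows from
Lemma~\ref{lem:local}(iii), Lemma~\ref{lem:active} and \eqref{eq:small}. In a large
network, the same two lemmas bound the sum by
\[
CNt_j\eps_j+C\,K_jm_jt_j\,\cost_j(\cA_j,g).
\]
If $m_j=1$, then $\cost_j(\cA_j,g)\le\sqrt{L/t_j}\le\eps_j$, and the claim follows from
$K_jm_j\le N$. If $m_j>1$, then $m_jt_j\le2L/\eps_j^2$. Using
Lemma~\ref{lem:outline} and $T/t_j\le4\eps_j/\eps$, the sum is at most
\[
Cn\eps+C\eps^{-d/\nu}\,\frac L{\eps_j^2}\,\rho(b)\sqrt{\frac{L\eps_j}{\eps}}
\ \le\ Cn\eps+CL^{3/2}\rho(b)\,\eps^{-2-d/\nu}\ \le\ Cn\eps.
\]
The last step uses $\eps^{3+d/\nu}\ge L^3\rho(b)/n$.

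The rounds after epoch $J$ contribute at most $C_2n\eps$. Hence
$R\le1+C(J+1)n\eps\le CL^2nr(b)$ on $\mathcal E$. The complement of $\mathcal E$ adds at
most $2B$ to the expectation.
\end{proof}

\appendix
\section{Proofs of the Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:mixed}}

There are $h^{-d}$ cubes in all. If $b\le M$, then $h_b=b^{-1/d}$ and this count is at
most $b$. So assume $M<b$, in which case $M^{1/d}h^{1-d}\le b$.

Let the level set be the disjoint union of the sets $\Phi_i(\cX)$, with scales
$\lambda_i$. The inverse of $\Phi_i$ is $(1/\lambda_i)$-Lipschitz, so $\Phi_i(\cX)$ has
volume at least $\lambda_i^d$. Hence $\sum_i\lambda_i^d\le1$, and H\"older's inequality
gives $\sum_i\lambda_i^{d-1}\le M^{1/d}$.

The closure of a mixed cube is connected, so it meets the boundary of some
$\Phi_i(\cX)$. By invariance of domain, this boundary lies in $\Phi_i(\partial\cX)$.
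Cover $\partial\cX$ by $C(1+(\lambda_i/h)^{d-1})$ sets of diameter at most
$h/(\kappa\lambda_i)$. The image of each has diameter at most $h$ and meets at most
$3^d$ closed cubes. The number of mixed cubes is therefore at most
$C(M+M^{1/d}h^{1-d})\le2Cb$. \qed

\subsection{Proof of Lemma~\ref{lem:blind}}

Assume that the expected regret is at most $n\eps/80$ on all of $\cF$. We show that it
is at least $aH\tau/4000$ for some $f_S$. Let $X_i$ be the total number of queries in
$E_i$. For a set $F$ of indices, let $X_F=\sum_{i\in F}X_i$.

\paragraph{Step 1: every good core is searched.}
Fix $S$ and $i\in S$. Order the $n$ queries by round and then by agent. Each query is
determined by the coins and the earlier observations. Stop just before the query that
would bring the count in $E_i$ above $\tau$, or at the end if there is none. The stopped
history determines the event $\{X_i\le\tau\}$.

Under $f_S$, there is an $l$ such that $\{\chi_{i,l}\neq0\}$ receives at most $\tau/G$
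queries in expectation before stopping. By the chain rule, the divergence from the law
of the stopped history under $f_S$ to its law under $f_S+\chi_{i,l}$ is at most
$\eps^2\tau/(2G)\le1/800$. Their total variation distance is thus at most $1/40$.

Under $f_S+\chi_{i,l}$, each query outside $E_i$ costs at least $\eps$. The event
$\{X_i\le\tau\}$ then forces regret at least $n\eps/2$, so it has probability at most
$1/40$. Consequently,
\begin{equation}\label{eq:searched}
\mathbb P_{f_S}(X_i\le\tau)\le1/20\qquad\text{for all }i\in S.
\end{equation}

\paragraph{Step 2: under a fixed broadcast, the search barely depends on $S$.}
Let $\cW$ be the set of sequences of $T$ binary strings of total length at most $b$.
Listing each bit together with its round shows that $|\cW|\le(2T+1)^b\le e^{bL}$. Let
$W\in\cW$ be the sequence actually broadcast.

Fix all coins, and draw in advance the noise of each agent in each round. For $w\in\cW$,
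let $X_F(w)$ be the count obtained when the agents receive $w$ in place of the server's
messages. If the policy does not specify the behaviour of an agent on such a history,
extend it arbitrarily. Then $X_F=X_F(W)$. For fixed $w$ the agents do not interact, so
$X_F(w)$ is a sum of $N$ independent variables with values in $[0,T]$. Let $\mu_F^f(w)$
be its mean when the reward function is $f$. We claim that
\begin{equation}\label{eq:stable}
\mu_F^{f}(w)\le e\,\mu_F^{f'}(w)+1\qquad\text{whenever }\sup_\cX|f-f'|\le a.
\end{equation}

Consider one agent, with queries $x_t$ and noise $Z_t$, and put
$\delta_t=f(x_t)-f'(x_t)$. Under $f$, the log-likelihood ratio of $f$ to $f'$ for its
observations is $\sum_t(\delta_tZ_t+\delta_t^2/2)$. The martingale $\sum_t\delta_tZ_t$ is
sub-Gaussian with variance proxy $Ta^2\le1/(8L)$. So the log-likelihood ratio exceeds $1$
with probability at most $\exp(-1/(8Ta^2))\le1/n$. The agent's mean count under $f$ is
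therefore at most $e$ times its mean count under $f'$, plus $T/n$. Summing over the
agents gives \eqref{eq:stable}.

Now define
\[
A(w)=\{i:\mu^{0}_{\{i\}}(w)\ge\tau/200\},
\]
where the superscript denotes the zero function. This set depends on $w$ and the coins,
but not on $S$. Applying \eqref{eq:stable} to $f_S$ and $0$ in both orders gives
\begin{equation}\label{eq:means}
\mu^{f_S}_{S\setminus A(w)}(w)\le\frac{eH\tau}{200}+1,\qquad
\mu^{f_S}_{A(w)\setminus S}(w)\ge\frac1e\Big(\frac{\tau\,|A(w)\setminus S|}{200}-1\Big).
\end{equation}

\paragraph{Step 3: choosing the broadcast from the data changes little.}
For each $w\in\cW$, let $Y_w$ be a sum of independent variables with values in $[0,T]$,
and let $y_w=\E Y_w$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence
\[
\E\,e^{(Y_w-2y_w)/T}\le1\qquad\text{and}\qquad\E\,e^{(y_w/2-Y_w)/T}\le1.
\]
Sum over $w$ and apply Jensen's inequality. For any random $W\in\cW$, however it depends
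on these variables, we obtain
\begin{equation}\label{eq:select}
\tfrac12\E[y_W]-TbL\ \le\ \E[Y_W]\ \le\ 2\E[y_W]+TbL.
\end{equation}

\paragraph{Step 4: many bad cores are searched.}
Let $S$ be uniformly random, independent of the coins and the noise, and let $f=f_S$. We
apply \eqref{eq:select} conditionally on $S$ and the coins, and then average. Note that
$1\le TbL\le10^{-5}H\tau$. Taking $Y_w=X_{S\setminus A(w)}(w)$ and using
\eqref{eq:means},
\[
\E X_{S\setminus A(W)}\le\frac{eH\tau}{100}+2+TbL\le\frac{H\tau}{20}.
\]
At most $X_{S\setminus A(W)}/\tau$ indices in $S\setminus A(W)$ have $X_i>\tau$. Together
with \eqref{eq:searched}, this gives
\[
\E|S\setminus A(W)|\le H/20+H/20=H/10.
\]

Given the coins, the size of the symmetric difference $S\,\triangle\,A(w)$ is binomial
with parameters $H$ and $1/2$ for each fixed $w$. The sub-Gaussian maximal inequality
yields
\[
\E|S\,\triangle\,A(W)|\ \ge\ \E\min_{w\in\cW}|S\,\triangle\,A(w)|\ \ge\
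\frac H2-\sqrt{\frac{HbL}2}\ \ge\ 0.4H.
\]
Thus $\E|A(W)\setminus S|\ge0.3H$. Finally, take $Y_w=X_{A(w)\setminus S}(w)$ in
\eqref{eq:select}. By \eqref{eq:means},
\[
\E X_{A(W)\setminus S}\ \ge\ \frac1{2e}\Big(\frac{0.3H\tau}{200}-1\Big)-TbL\ \ge\
\frac{H\tau}{4000}.
\]
Each of these queries has regret $a$. So the expected regret, averaged over $S$, is at
least $aH\tau/4000$. \qed

\subsection{Proof of Lemma~\ref{lem:islands}}\label{app:islands}

\paragraph{Construction.}
Let
\[
m=\big\lfloor\min\{M,b'\}^{1/d}\big\rfloor,\qquad \ell=\frac1{4m},\qquad
h=\frac1{16}\Big(\frac m{b'}\Big)^{\frac1{d-1}}.
\]
Since $h_{b'}=(\min\{M,b'\}^{1/d}/b')^{1/(d-1)}$, we have $ch_{b'}\le h\le h_{b'}$. Since
$b'\ge m^d$, we have $h\le\ell/4$.

Divide $\cX$ into $m^d\le M$ boxes of side $4\ell$. On the sphere of radius $\ell$ about
the centre of each box, choose at least $c(\ell/h)^{d-1}$ points at mutual distance at
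least $2h$. Call all these points $z_1,\dots,z_H$. Then $H\ge cmh^{1-d}\ge cb'$. Let
$E_i$ be the closed ball of radius $h/4$ about $z_i$.

Fix a smooth nonincreasing function $\phi$ that equals $1$ on $(-\infty,-3/2]$ and $0$ on
$[-1/2,\infty)$. In a box with centre $o$, let $\pi(x)=o+\ell(x-o)/|x-o|$ and define
\[
U_S(x)=2\sum_{i\in S}\psi\Big(\frac{\pi(x)-z_i}h\Big),\qquad
f_S(x)=a\,\phi\Big(\frac{|x-o|-\ell}h-U_S(x)\Big),\qquad f_S(o)=a.
\]
At most one term of the sum is nonzero, so $0\le U_S\le2$. Hence $f_S=a$ where
$|x-o|\le\ell-3h/2$, and $f_S=0$ where $|x-o|\ge\ell+3h/2$. The pieces, extended by zero
outside $\cX$, form a smooth function on $\R^d$.

For $x\in E_i$ we have $\big||x-o|-\ell\big|\le h/4$ and $|\pi(x)-z_i|\le h/2$. The
argument of $\phi$ is then within $1/4$ of $-2$ if $i\in S$, and within $1/4$ of $0$
otherwise. This proves property (a) of Lemma~\ref{lem:blind}.

\paragraph{Norm.}
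The gradient of $f_S$ is supported on spherical shells of total volume at most
$Cm^d\ell^{d-1}h\le Cb'h^d$. On these shells $|x-o|\ge\ell/2$, so the chain rule and
$h\le\ell$ give $|\partial^\alpha f_S|\le C_\alpha ah^{-|\alpha|}$. Applying
\eqref{eq:norm} to the first derivatives, with $\theta=s-1>0$,
\[
\|f_S\|_{H^s}\le C\big(\|f_S\|_{L^2}+\|\nabla f_S\|_{H^{s-1}}\big)
\le Ca\big(1+\sqrt{b'h^d}\,h^{-s}\big)\le Ca\sqrt{b'}\,h^{-\nu}.
\]
For small $c_2$, the RKHS norm of $f_S$ is at most $B/2$. That of $f_S+\chi$ is then at
most $B$.

\paragraph{Level sets.}
For $\eta\le0$ the level set of $f_S$ is $\cX$, and for $\eta>a$ it is empty. For
$0<\eta\le a$, write $\{\phi\ge\eta/a\}=(-\infty,\theta]$ with $\theta\in[-3/2,-1/2]$.
In each box the level set is
\[
\{o+t\omega:\ |\omega|=1,\ 0\le t\le v(\omega)\},\qquad
v(\omega)=\ell+h\big(\theta+U_S(o+\ell\omega)\big).
\]
The function $v/\ell$ takes values in $[1/2,3/2]$, and its Lipschitz constant on the unit
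sphere is bounded in terms of $\psi$ alone. The map $y\mapsto o+v(y/|y|)\,y$ takes the
unit ball onto this set and is $C\ell$-Lipschitz. Its inverse has the same radial form
with $1/v$ in place of $v$, and is $(C/\ell)$-Lipschitz. Compose with a fixed
bi-Lipschitz map from $\cX$ onto the unit ball. This verifies
Assumption~\ref{as:level} with $m^d\le M$ components and a constant $\kappa_0(d)$.

A peak $\chi$ supported in $E_i$, $i\in S$, lies where $f_S=a$. Adding it changes no
level set with $\eta\le a$. Each higher level set of $f_S+\chi$ is empty or a closed ball
of positive radius. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

Let $\bar Z_z$ be the average noise at a spanner point $z$ in stage $i$. For $x\in D_i$,
put $\xi_i(x)=\sum_z\lambda_z(x)\bar Z_z$. Given the earlier stages, $\xi_i(x)$ is
sub-Gaussian with variance proxy $P2^{1-i}$.

The members of a team do not interact during an epoch. Given the earlier epochs and
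their first $I-1$ stages, their variables $\xi_I(x)$ are independent. Since
$2^I>t_j/(2Pq)$ and $q=2$, the team average has variance proxy at most
$8P^2/(m_jt_j)\le8P^2\eps_j^2/L$.

There are at most $e^{CL}$ choices of agent or team, epoch, stage and grid point. By a
union bound, with probability at least $1-1/n$, all $|\xi_i(x)|$ are at most
$C\sqrt{L2^{-i}}$ and all team averages on $V_j$ are at most $C\eps_j$ in absolute value.
Call this event $\mathcal E$. At a spanner point $\xi_i(z)=\bar Z_z$, so for large $C_0$
no clipping occurs on $\mathcal E$.

On each cell, $f$ is within $\eps_j$ of a polynomial, which the weights reproduce
exactly. Rounding contributes at most $P/n\le P\eps_j$. Hence, on $\mathcal E$,
\[
|\hat f_i(x)-f(x)-\xi_i(x)|\le(2P+1)\eps_j\qquad(x\in D_i).
\]
For large $C_0$ and $C_1$, this gives $|\hat f_i-f|\le\beta_i$ on $D_i$ and
$|\bar f_j-f|\le C_1\eps_j$ on $V_j$. Claim (ii) follows from $2^I>t_j/(2Pq)$.

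Since $\beta_i\ge\eps_j$, a point with $f(x)\ge\max_{D_1}f-\eps_j$ is never eliminated.
This proves (i), and shows that a maximizer of $f$ on $D_1$ survives. Every
$x\in D_{i+1}$ therefore satisfies $f(x)\ge\max_{D_1}f-5\beta_i$, and so
$g(x)\le g(\hat x_j)+5\beta_i$. This also holds for $i=0$ if $C_0\ge B$.

Stage $i$ makes at most $Pq2^{i-1}$ queries, and $Pq2^I\le t_j$. The gaps thus add up to
at most
\[
t_j\big(g(\hat x_j)+C\eps_j\big)+Cq\sum_{i\le I}\sqrt{L2^i}
\ \le\ Ct_j\Big(g(\hat x_j)+\eps_j+\sqrt{qL/t_j}\Big).
\]
All queries lie in $D\cup\{\hat x_j\}$, so the sum is also at most
$t_j(g(\hat x_j)+\max_Dg)$. The two bounds give (iii). \qed

\subsection{Proof of Lemma~\ref{lem:active}}

For $j=1$ the claims hold with $C_2\ge2B$. Let $x^\circ$ maximize $f$ on $\cU$.

In a small network, Lemma~\ref{lem:local}(ii) and \eqref{eq:small} show that every value
reported in epoch $j$ is within $C\eps_j$ of the value of $f$ at the reported point. By
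Lemma~\ref{lem:local}(i), the agent responsible for $x^\circ$ retains it, and so reports
at least $f(x^\circ)-C\eps_j$. Hence $g(\hat x_{j+1})\le2C\eps_j$.

In a large network, assume \eqref{eq:sandwich} for $j$. Every $x\in\cU$ with
$g(x)\le\eps_j$ lies in $\cX_j\subseteq\cA_j$, and hence in $V_j$ by
Lemma~\ref{lem:local}(i). In particular $x^\circ\in V_j$. For such an $x$,
\[
\bar f_j(x)\ge f(x^\circ)-(C_1+1)\eps_j\ge\max_{V_j}\bar f_j-3C_1\eps_j,
\]
so $x\in\cX_{j+1}$. Conversely, if $x\in\cX_{j+1}$, then
$\bar f_j(x)\ge\bar f_j(x^\circ)-3C_1\eps_j$, so $g(x)\le5C_1\eps_j$. Taking
$C_2\ge5C_1$ completes the induction. The bound on $\hat x_{j+1}$ follows because
$\hat x_{j+1}\in\cX_{j+1}$. \qed

\subsection{Proof of Lemma~\ref{lem:outline}}

Let $x\in\cU$, and let $i\le j$ be the largest index with $x\in\cX_i$. By
\eqref{eq:sandwich}, $g(x)\le2C_2\eps_i$, and $g(x)>\eps_i$ if $i<j$. Thus
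$g\le2C_2\hat g_j$ and $\hat g_j\le g+\eps_j$ on $\cU$. By the choice of $\cA_j$, every
outline $\cA\supseteq\cX_j$ satisfies
\begin{equation}\label{eq:oracle}
\cost_j(\cA_j,g)\le2C_2\,\cost_j(\cA_j,\hat g_j)\le2C_2\,\cost_j(\cA,\hat g_j)
\le2C_2\big(\eps_j+\cost_j(\cA,g)\big).
\end{equation}
It remains to exhibit one outline of small cost. It may depend on $f$.

Let $\eta=C_2\eps_{j-1}$ and $\cL=\{x\in\cX:g(x)\le\eta\}$. This is a level set of $f$,
and it contains $\cX_j$. Let $h$ be the smallest dyadic number with
$h\ge\max\{h_b,\ell_j\}$. By Lemma~\ref{lem:mixed}, at most $C_{\mathrm m}b$ of the
$h$-cubes are mixed for $\cL$. Make each mixed cube a run of its own, and let the maximal
stretches of unmixed cubes be the other runs. There are at most $2C_{\mathrm m}b+1$ runs.

Consecutive closed cubes intersect, so an unmixed run is either contained in $\cL$ or
disjoint from it. Use the polynomial $1$ in the first case and $-1$ in the second. In a
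mixed cube $Q$, let $p_Q$ be a best polynomial approximation of $f$, and keep the grid
points with
\[
p_Q(x)\ge\max_\cU f-\eta-e_Q.
\]
These include all grid points of $\cL\cap Q$, and each has gap at most $\eta+2e_Q$. The
resulting outline $\cA$ contains $\cX_j$.

If $h=\ell_j$, then $e_Q\le\eps_j$ for all $Q$, so $\cost_j(\cA,g)\le\eta+2\eps_j$.
Otherwise $h<2h_b$. Each $h$-cube contains a fraction $h^d$ of the cells. By the
Cauchy--Schwarz inequality and \eqref{eq:approx},
\begin{align*}
\cost_j(\cA,g)&\le\eta+h^d\sum_{Q\text{ mixed}}\min\big\{2e_Q,\sqrt{L/t_j}\big\}\\
&\le\eta+Ch^d\min\big\{\sqrt b\,h^\nu,\ b\sqrt{L/t_j}\big\}
\ \le\ \eta+C\rho(b)\sqrt{LT/t_j},
\end{align*}
where the last step uses $LT/t_j\ge1$. Substituting into \eqref{eq:oracle} proves the
lemma. \qed

\end{document}
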